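# Every Nonscalar Quadratic Proximal Term Forces Equations of Exponential Degree in Exact Singular Value Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal fully parallel splitting method (PFPSM) of Sun, Liu, and Sun allows arbitrary positive semidefinite proximal matrices, but its subproblems are solved in closed form only for multiples of the identity. We show that this restriction is essential for the nuclear norm subproblem. Let $n=\min\{p,q\}\ge5$, and fix any inner product on $p\times q$ matrices that is not a multiple of the Frobenius one. We prove that every finite algorithm that computes the corresponding proximal map of the nuclear norm exactly, using arithmetic, comparisons, elementary functions, and polynomial roots, must solve an equation of degree at least $2^{n-1}$. For the Frobenius inner product, degree $n$ suffices. No genericity is assumed, so reweighting a single row or entry already causes the jump. For rank-one modifications of the Frobenius inner product, degree $4n^23^n$ suffices, and degree $4n^22^n$ suffices when the solution has full rank. On the latter inputs the lower bound is therefore sharp up to a factor $8n^2$.

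## 1. Introduction

Stable principal component pursuit (SPCP) [1, 2] splits a noisy, partially observed matrix $D\in\mathbb R^{p\times q}$ into a low-rank part and a sparse part. Its three-block form is

$$\min_{X_1,X_2,X_3}\ \|X_1\|_*+\tau\|X_2\|_1+\frac1{2\mu}\|P_\Omega(X_3)\|^2\quad\text{s.t.}\quad X_1+X_2+X_3=D.\tag{1}$$

Building on the Jacobian methods of [3, 4], Sun, Liu, and Sun [5] proposed PFPSM for (1). Its first subproblem is

$$\widetilde X_1^k=\arg\min_X\Big\{\|X\|_*+\frac\beta2\big\|X+X_2^k+X_3^k-D-\Lambda^k/\beta\big\|^2+\frac12\|X-X_1^k\|_{R_1}^2\Big\}.\tag{2}$$

Two advantages are stressed in [5]: the subproblems have closed-form solutions, and the proximal matrices may be any positive semidefinite matrices. However, the closed forms are derived only for $R_i=\nu\beta I_p$. We ask for which other proximal terms both advantages can be kept.

After completing the square, (2) becomes an instance of

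$$\mathcal P_{\mathcal H}(E):=\arg\min_X\Big\{\|X\|_*+\frac12\langle X-E,\mathcal H(X-E)\rangle\Big\},\tag{3}$$

with $\mathcal HX=(\beta I_p+R_1)X$. We allow $\mathcal H$ to be any self-adjoint positive definite operator on $\mathbb R^{p\times q}$. Then (3) also covers nuclear norm regression with a design of full column rank [6], positive entrywise weights [7], and quasi-Newton metrics [8]. We call $\mathcal H$ *scalar* if $\mathcal H=h\mathcal I$. In that case $\mathcal P_{\mathcal H}$ is the singular value thresholding operator $\mathcal D_{1/h}$ [9], which costs one singular value decomposition (SVD). Otherwise (3) is usually solved by iteration.

The use of Galois theory to exclude exact formulas in optimization goes back at least to Bajaj [10]. Bannister et al. [11] applied it to algorithms that can solve equations of bounded degree, and Khovanskii [12] developed the monodromy obstruction for formulas that also contain transcendental functions. Algebraic degrees are known for semidefinite programs with generic data [13] and for several weighted low-rank approximation problems [14]. Closest in spirit to our question is [15], which asks which inner products minimize the algebraic degree of rank-one approximation. On the Stiefel manifold, the critical points of the unweighted nearest point problem are described in [16], the nonconvex unbalanced Procrustes problem is NP-hard [17], and closed forms for geodesics are studied in [18]. These results do not settle (3) for a prescribed $\mathcal H$. A large algebraic degree would not settle it either: $\mathcal D_{1/h}$ already has exponentially many algebraic branches, yet one SVD computes it.

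In this paper, we answer the question for every $\mathcal H$ when $n=\min\{p,q\}\ge5$, in the model of exact computation of Definition 1. First, every nonscalar $\mathcal H$ requires an equation of degree at least $2^{n-1}$, however many operations are used. Second, the same bound holds for the first prediction step of PFPSM whenever $R_1$ is not a multiple of $I_p$. Third, rank-one modifications of a scalar operator need only degree $2^{O(n)}$, so no superexponential bound can hold for all nonscalar $\mathcal H$.

The proof follows the classical plan of generating a monodromy group by transpositions [19]. The new step is to produce these transpositions for every fixed nonscalar metric. For large $E$, the metric acts as a small perturbation of the polar decomposition, and we show that it separates branch points that coincide in the Frobenius case.

Section 2 defines the model and reduces $\mathcal H$ to two normal forms. Section 3 proves the lower bound. Section 4 treats its sharpness and evaluates it at the problem sizes of [5], and Section 5 concludes.

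## 2. Preliminaries

We write $\langle A,B\rangle=\operatorname{Trace}(A^TB)$ and extend this form bilinearly to complex matrices. The symbols $e_i$ and $e_{il}$ denote the standard unit vectors and the $p\times q$ matrix units. For $p\ge q$ and $\sigma\in\mathbb C^q$, let $J_\sigma=\sum_l\sigma_le_{ll}$. We set $\mathcal N=\mathcal H^{-1}$, and we call $\mathcal N$ a *Kronecker sum* if $\mathcal NY=NY+YM$ for some symmetric matrices $N$ and $M$.

*Definition 1.* A *$K$-algorithm* is a program that works with exact real numbers and contains finitely many arbitrary real constants. It may

(i) perform arithmetic operations and branch on comparisons;

(ii) evaluate $\exp$, $\log$, $\sin$, $\cos$, and $\arctan$;

(iii) obtain the real and imaginary parts of all roots of a nonzero complex polynomial of degree at most $K$.

It must stop on every admissible input, but its running time may depend on the input. We denote by $K(\mathcal H)$ the least $K$ for which some $K$-algorithm computes $\mathcal P_{\mathcal H}(E)$ for all $E$. We define $K^\circ(\mathcal H)\le K(\mathcal H)$ in the same way, admitting only those $E$ for which $\mathcal P_{\mathcal H}(E)$ has full rank.

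*Remark 2.* The program may depend on $\mathcal H$ in any way, so preprocessing of the metric is free. It can extract radicals of any order, solve linear systems of any size, and compute any finite number of eigendecompositions and SVDs of matrices with at most $K$ rows or at most $K$ columns. In particular, $K(h\mathcal I)\le n$.

The next lemma is a version of the classical obstruction [11, 12], adapted to Definition 1.

**Lemma 3.** *Let $d\ge5$. Let $Y_1,\dots,Y_d$ be distinct holomorphic matrix functions of $E$ on a complex ball $\mathcal O$ with real center, with entries algebraic over $\mathbb C(E)$. Suppose that every permutation of these functions is produced by analytic continuation along some loop. If a $K$-algorithm computes $Y_1$ at all real points of $\mathcal O$, then $K\ge d$.*

*Proof.* Let $L$ be the field generated over $\mathbb C(E)$ by the entries of the $Y_i$. The loops give a group of automorphisms of $L$ isomorphic to the symmetric group $S_d$. Let $F_0$ be its fixed field. Then $L/F_0$ is Galois with group $S_d$. Being algebraic over $\mathbb C(E)$, the field $F_0$ is closed under partial differentiation.

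There are countably many finite sequences of instructions, so one of them is executed on a set $\mathcal A$ of real points of $\mathcal O$ that is not Lebesgue null. We claim that, after shrinking $\mathcal A$ to a nonnull subset of a real ball $B\subset\mathcal O$, every computed quantity agrees on $\mathcal A$ with an analytic function on $B$.

This follows by induction on the instructions. For (i) and (ii), we pass to a ball on which the operation is defined. For (iii), we take the squarefree part of the polynomial over the fraction field of the analytic functions. Outside the zero set of a nonzero analytic function, which is null, its roots are simple and hence locally analytic. Countably many balls cover this complement, and on each there are finitely many ways to assign the roots to the outputs. One choice occurs on a nonnull set, which proves the claim.

The final analytic output agrees with $Y_1$ on a nonnull set, and therefore on $B$. Thus, inside the fraction field of the complex-valued analytic functions on $B$, there is a tower $F_0\subset\dots\subset F_r$ with the entries of $Y_1$ in $F_r$. Each field is closed under the partial derivatives $\partial$. Each step is either the splitting field of a polynomial of degree at most $K$, or the adjunction of an element $t$ with $\partial t\in F_i$ for all $\partial$, or with $\partial t/t\in F_i$ for all $\partial$.

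Suppose that such a $t$ is algebraic, with minimal equation $t^m+c_1t^{m-1}+\dots+c_m=0$. Differentiating this equation and using minimality shows that $mt+c_1$ is constant in the first case, and that $t^m/c_m$ is constant in the second. Hence every step is a simple transcendental extension, a cyclic extension, or a Galois extension of degree at most $K!$.

Assume that $K<d$, and put $\Gamma_i=\operatorname{Gal}(LF_i/F_i)\subset S_d$. We show inductively that $\Gamma_i$ contains the alternating group $A_d$. A transcendental step leaves $\Gamma_i$ unchanged. After a Galois step, $\Gamma_{i+1}$ is normal in $\Gamma_i$, and the quotient is cyclic or has order at most $K!<d!/2$. So $\Gamma_{i+1}$ is a nontrivial normal subgroup of $A_d$ or $S_d$, and it contains $A_d$. But $\Gamma_r$ fixes $Y_1$, which is a contradiction. $\square$

We now reduce the metric to one of two forms.

**Lemma 4.** *Let $n\ge5$ and let $\mathcal H$ be nonscalar. Without increasing $K(\mathcal H)$, one can replace $\mathcal H$, $p$, and $q$ so that one of the following holds.*

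*(I) We have $p\ge q=n$. For all $j\ne k$, both signs, and all nonzero $(\lambda_l)\in\{0,\pm1\}^{n-2}$,*

$$\sum_{l\ne j,k}\lambda_l\,\langle\mathcal Ne_{ll},\,e_{jj}\pm e_{kk}\rangle\ne0.\tag{4}$$

*(II) We have $p=n$, $q=n-1$, and $\mathcal NY=NY+YM$, where $M$ is diagonal, $N$ is symmetric, and $N_{ln}\ne0$ for all $l<n$.*

*If the original $\mathcal N$ is not a Kronecker sum, then (I) can be reached without changing $K^\circ(\mathcal H)$.*

*Proof.* Transposition and orthogonal changes of the row and column bases preserve the nuclear norm, and hence $K$ and $K^\circ$.

Suppose first that $\mathcal N$ is not a Kronecker sum, and transpose so that $p\ge q$. In positively oriented orthonormal bases $(u_i)$ and $(v_l)$, the left side of (4) is $\sum_lC_l$, where

$$C_l=\lambda_l\big\langle\mathcal N(u_lv_l^T),\,u_jv_j^T\pm u_kv_k^T\big\rangle.$$

These sums are finitely many analytic functions on the connected manifold $SO(p)\times SO(q)$. It suffices to show that none vanishes identically.

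Assume that one does. Reversing two vectors $u_l,u_{l'}$ with $l,l'\notin\{j,k\}$ and subtracting gives $C_l+C_{l'}\equiv0$. Since there are $n-2\ge3$ indices, every $C_l$ vanishes identically. Choose $l$ with $\lambda_l\neq0$. Every orthonormal triple extends to a positively oriented basis, so we may replace $u_k$ by $-u_k$ and add. This gives

$$\langle\mathcal N(uv^T),u'v'^T\rangle=0\quad\text{whenever }u\perp u',\ v\perp v'.\tag{5}$$

For arbitrary $u,u',v,v'$, the inner product in (5) equals $b(uu'^T,vv'^T)$ for a bilinear form $b$. The matrices $uu'^T$ with $u\perp u'$ span the traceless matrices, so $b$ vanishes on pairs of traceless matrices. Therefore

$$b(A,B)=\langle N,A\rangle\operatorname{Trace}B+\langle M,B\rangle\operatorname{Trace}A$$

for some $N$ and $M$, that is, $\mathcal NY=N^TY+YM$. Averaging with the adjoint makes $N$ and $M$ symmetric, which contradicts our supposition.

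Now let $\mathcal N$ be a Kronecker sum. After a possible transposition, $N$ is nonscalar. Diagonalize $N$ and $M$. Select $n$ rows on which $N$ is nonscalar and any $n-1$ columns, and consider inputs $E$ supported on this submatrix. Reversing any other row or column preserves the objective in (3). By uniqueness, the solution is supported on the same submatrix, so we may restrict the problem to it.

Finally, choose a new orthonormal row basis in which $e_n$ is not an eigenvector of $N$ and none of $e_1,\dots,e_{n-1}$ is orthogonal to $Ne_n$. This gives (II). $\square$

## 3. The Exponential Lower Bound

In Lemmas 5–8 we assume that (I) or (II) holds. Consider the complex Stiefel manifold $\mathcal V=\{Y\in\mathbb C^{p\times q}:Y^TY=I_q\}$ and the functions

$$Q(Y)=\tfrac12\langle Y,\mathcal NY\rangle,\qquad f_E(Y)=\langle E,Y\rangle-Q(Y).$$

The critical points of $f_E$ on $\mathcal V$ are given by the Lagrange system

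$$E=\mathcal NY+YS,\qquad Y^TY=I_q,\qquad S=S^T.\tag{6}$$

A nondegenerate critical point is a nonsingular solution of this square polynomial system. It therefore extends locally to a holomorphic algebraic function of $E$. Following nondegenerate critical points continuously along a path of inputs is analytic continuation.

We use large inputs $E=A/\varepsilon$. Then $f_E$ has the same critical points as

$$g(Y)=\langle A,Y\rangle-\varepsilon Q(Y).\tag{7}$$

Let $\mathcal B$ be the set of $s\in\{\pm1\}^q$ with $\prod_l s_l=1$ in case (I), and all of $\{\pm1\}^q$ in case (II). In both cases $|\mathcal B|=2^{n-1}$.

A chart of $\mathcal V$ at $J_s$ is $\Xi\mapsto e^\Xi J_s$, where $\Xi$ is a skew-symmetric $p\times p$ matrix with $\Xi_{il}=0$ for $i,l>q$. In this chart,

$$\langle J_\sigma,e^\Xi J_s\rangle=\sum_ls_l\sigma_l-\frac12\sum_{l<i\le q}(s_l\sigma_l+s_i\sigma_i)\Xi_{li}^2-\frac12\sum_{l\le q<i}s_l\sigma_l\Xi_{li}^2+O(\|\Xi\|^3).\tag{8}$$

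Thus every $J_s$ is a nondegenerate critical point of $\langle J_\sigma,\cdot\rangle$ when $\sigma$ lies in

$$\Sigma=\{\sigma\in\mathbb C^q:\ \sigma_l\ne0,\ \sigma_l\ne\pm\sigma_i\text{ for }l\ne i\}.$$

This set is path connected. Fix $\sigma^0=(1,2,\dots,q)$ and $E^0=J_{\sigma^0}/\varepsilon$.

**Lemma 5.** *For all small $\varepsilon>0$, there is a ball about $E^0$ on which $f_E$ has distinct holomorphic nondegenerate critical points $Y_s(E)$, $s\in\mathcal B$, with $Y_s(E^0)=J_s+O(\varepsilon)$. For real $E$ in this ball and $\mathbf 1=(1,\dots,1)$,*

$$Y_{\mathbf 1}(E)=\mathcal H\big(E-\mathcal P_{\mathcal H}(E)\big).\tag{9}$$

*Proof.* The implicit function theorem applied to (7) gives the branches, and they are real for real $E$. For $Y=Y_{\mathbf 1}(E)$, the multiplier in (6) satisfies $\varepsilon S=Y^T(A-\varepsilon\mathcal NY)$. This matrix is close to $\operatorname{diag}(\sigma^0)$, so $S$ is positive definite. Then $X=YS$ has full column rank and polar factor $Y$. By (6), $\mathcal H(E-X)=Y\in\partial\|X\|_*$, which is the optimality condition of (3). $\square$

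Call two elements of $\mathcal B$ *adjacent* if they differ in exactly two positions in case (I), or in exactly one position in case (II). The resulting graph is connected. We shall exchange two adjacent branches while fixing all the other $Y_s$.

Fix adjacent $\bar s$ and $\bar s'$. In case (I), let $j,k$ be the positions where they differ. In case (II), let $j$ be that position and put $k=n$. Let $\mathcal T$ consist of those $s\in\mathcal B$ that agree with $\bar s$ wherever $\bar s$ and $\bar s'$ differ. For $s\in\mathcal T$, let $s'$ be obtained by reversing these positions.

For $\theta\in\mathbb C/2\pi\mathbb Z$, let $R(\theta)$ be the rotation

$$e_j\mapsto\cos\theta\,e_j+\sin\theta\,e_k,\qquad e_k\mapsto-\sin\theta\,e_j+\cos\theta\,e_k,$$

which fixes the other basis vectors. Let $P$ be $J_{\bar s}$ with all rows except $j,k$ set to zero. Put $P'=R(\pi/2)P$ and $Z_s=J_s-P$. For $s\in\mathcal T$, the matrices $Z_s,P,P'$ are mutually orthogonal, and

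$$R(\theta)J_s=Z_s+\cos\theta\,P+\sin\theta\,P',\qquad R(\pi)J_s=J_{s'}.\tag{10}$$

Next we choose a degenerate input $A^*=J_{\sigma^*}$. Put $(\sigma_j^*,\sigma_k^*)=(\bar s_j,-\bar s_k)$ in case (I), and $\sigma_j^*=0$ in case (II). Let the other $\sigma_l^*$ be distinct real numbers greater than $1$. In case (II), define also

$$G_s(\theta)=\sum_{l\ne j,n}\frac{w_l(\theta)^2}{2s_l\sigma_l^*},\qquad w_l(\theta)=e_l^TNR(\theta)e_n=N_{ln}\cos\theta-N_{lj}\sin\theta.\tag{11}$$

Each $w_l^2$ is nonconstant because $N$ is real and $N_{ln}\ne0$. For distinct $s,t\in\mathcal T$, the identity $G_s'\equiv G_t'$ is therefore a nontrivial linear condition on the numbers $1/\sigma_l^*$. We choose $\sigma^*$ so that the derivatives $G_s'$, $s\in\mathcal T$, are pairwise distinct.

We study the inputs

$$A=A^*+(xP+yP')/\|P\|^2,\qquad x,y\in\mathbb C.\tag{12}$$

**Lemma 6.** *Fix $C>0$ and $s\in\mathcal T$. For $|\operatorname{Im}\theta|\le C$ and small $(x,y,\varepsilon)$, there is a holomorphic function*

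$$g_s=\langle A^*,J_s\rangle+x\cos\theta+y\sin\theta-\varepsilon Q(R(\theta)J_s)+O\big((|x|+|y|+|\varepsilon|)^2\big)\tag{13}$$

*such that each simple zero $\theta$ of $\partial_\theta g_s$ determines, continuously, a nondegenerate critical point of (7) near $R(\theta)J_s$. For $(x,y)=\varepsilon(a,b)$ with $(a,b)$ bounded, the function $F_s=(g_s-\langle A^*,J_s\rangle)/\varepsilon$ equals $F_s^0+O(\varepsilon)$, where*

$$F_s^0=\mathrm{const}+(a-a_s)\cos\theta+(b-b_s)\sin\theta+\rho\cos2(\theta-\theta_0).\tag{14}$$

*The numbers $a_s,b_s,\rho,\theta_0$ are real, and $\rho,\theta_0$ do not depend on $s$. In case (I), the $a_s$ are pairwise distinct. In case (II), $a_s=b_s=0$, $\rho\ne0$, and*

$$F_s=F_s^0+\varepsilon G_s(\theta)+O(\varepsilon^2).\tag{15}$$

*Proof.* By (8), the Hessian of $\langle A^*,\cdot\rangle$ at $J_s$ has a one-dimensional kernel, namely the direction $\Xi_{jk}$, which is tangent to the curve (10).

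By symmetry, every point of this curve is critical and has the same property. In case (II), the symmetry is $Y\mapsto R(\theta)Y$. In case (I), it is

$$Y\mapsto R(\theta/2)\,Y\operatorname{diag}(s)\widehat R(\theta/2)\operatorname{diag}(s),$$

where $\widehat R$ is the leading $q\times q$ block of $R$. Each of these maps preserves $\mathcal V$ and the bilinear form, fixes $A^*$, and moves the curve (10) along itself by the angle $\theta$.

Use the coordinates $Y=R(\theta)e^\Xi J_s$ with $\Xi_{jk}=0$. When $x=y=\varepsilon=0$ and $\Xi=0$, we have $\partial_\Xi g=0$ and $\partial_\Xi^2g$ is invertible. The range of $\theta$ is compact. Hence the equation $\partial_\Xi g=0$ has a unique small solution, which is holomorphic and satisfies $\Xi=O(|x|+|y|+|\varepsilon|)$.

Let $g_s$ be the value of $g$ at this solution. Then (10) and (12) give (13). Zeros of $\partial_\theta g_s$ give critical points of $g$. At such a zero, $\partial_\theta^2g_s$ is the Schur complement of $\partial_\Xi^2g$ in the Hessian, so simple zeros give nondegenerate points.

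Expanding $Q$ along (10) yields (14), with

$$a_s=\langle\mathcal NZ_s,P\rangle,\qquad b_s=\langle\mathcal NZ_s,P'\rangle.$$

The last term of (14) is the nonconstant part of $-Q(\cos\theta\,P+\sin\theta\,P')$. In case (I), the $a_s$ are distinct by (4).

In case (II), we have $YY^T=I-zz^T$ with $z=R(\theta)e^\Xi e_n$. Thus $-Q(Y)=\mathrm{const}+\frac12z^TNz$. At $\Xi=0$, this function has no terms in $\cos\theta$ or $\sin\theta$, and its coefficient of $\sin2\theta$ is $-N_{jn}/2\ne0$.

Moreover, $\langle xP+yP',Y\rangle$ has no term linear in $\Xi$, because $\Xi e_j$ is orthogonal to $e_j$ and $e_n$. Therefore

$$g=\langle A^*,J_s\rangle+\varepsilon F_s^0-\frac12\sum_{l\ne j,n}s_l\sigma_l^*\sum_i\Xi_{li}^2+\varepsilon\sum_{l\ne j,n}w_l(\theta)\Xi_{ln}+O(\|\Xi\|^3+|\varepsilon|\|\Xi\|^2).$$

The stationary point has $\Xi_{ln}=\varepsilon w_l/(s_l\sigma_l^*)+O(\varepsilon^2)$, and its other independent entries are $O(\varepsilon^2)$. Substitution gives (15). $\square$

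For a scalar metric, the functions $\partial_\theta F_s$ would all be equal, and their zeros would move together. The following lemma shows that here they can be moved separately.

**Lemma 7.** *Fix a sufficiently large real $a_0$. The zeros of all the functions $\partial_\theta F_s^0$, $s\in\mathcal T$, are then simple at $(a,b)=(a_0,0)$. For small $\varepsilon>0$, consider the corresponding zeros of the functions $\partial_\theta F_s$. Any two of those belonging to $\bar s$ are exchanged by some loop in the $(a,b)$-space that keeps all these zeros simple and returns every other one to its starting point. The loop and the zeros stay in compact sets independent of $\varepsilon$.*

*Proof.* By the implicit function theorem and compactness, a loop along which the zeros are simple for $\varepsilon=0$ induces the same permutation for all small $\varepsilon$. We use this fact throughout.

Suppose first that $\rho=0$, so that we are in case (I). The equation $\partial_\theta F_s^0=0$ reads

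$$\big[(a-a_s)-\mathrm i(b-b_s)\big]e^{2\mathrm i\theta}=(a-a_s)+\mathrm i(b-b_s).$$

It has two simple solutions away from the two complex lines on which the coefficients vanish. These lines are all distinct as $s$ varies, because the $a_s$ are distinct and $a_s,b_s$ are real. Choose a point that lies on a line belonging to $\bar s$ and on no other line. A small circle around the line at this point, joined to $(a_0,0)$ by a path avoiding all the lines, is the required loop.

Now let $\rho\ne0$. After a translation and a rotation of $(a,b)$ and a shift of $\theta$, the equation for a given $s$ is

$$-a\sin\theta+b\cos\theta-2\rho\sin2\theta=0.\tag{16}$$

This is a quartic in $e^{\mathrm i\theta}$ whose first and last coefficients are nonzero constants. So it has four zeros, counted with multiplicity, and they stay bounded when $(a,b)$ does. The point $\theta$ is a multiple zero exactly when

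$$(a,b)=(-4\rho\cos^3\theta,\ 4\rho\sin^3\theta).\tag{17}$$

Formula (17) parametrizes an astroid, which is an irreducible algebraic curve. If $\theta$ and $\tilde\theta$ give the same point, then $\cos\tilde\theta=\zeta_1\cos\theta$ and $\sin\tilde\theta=\zeta_2\sin\theta$ for cube roots of unity $\zeta_1,\zeta_2$. Unless $\zeta_1=\zeta_2=1$, the equation $\zeta_1^2\cos^2\theta+\zeta_2^2\sin^2\theta=1$ has finitely many solutions. Also, the second derivative of the left side of (16) at (17) is $6\rho\sin2\theta$. Hence, at all but finitely many points of the astroid, there is one double zero and there are two simple zeros.

The fundamental group of the complement of a curve in $\mathbb C^2$ is generated by small circles around general points of the curve, joined to the base point. So the monodromy group of (16) is generated by transpositions. It is also transitive. Indeed, the solution set of (16) is a connected manifold with coordinates $\theta$ and $a\cos\theta+b\sin\theta$, and it remains connected when a proper analytic subset is removed. The group is therefore $S_4$.

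Return to the original coordinates. Each $s\in\mathcal T$ has its own astroid, and $(a_0,0)$ lies on none of them for large $a_0$. Loops that realize $S_4$ for $\bar s$ can be moved slightly to avoid all the astroids. It thus suffices to find one loop that transposes some two zeros for $\bar s$ and fixes all other zeros. Conjugating it gives the required loop.

In case (I), the astroids are translates of one another by nonzero vectors. They are distinct, since an algebraic curve invariant under a nonzero translation is a union of lines. Being irreducible, they meet in finitely many points. A small circle around a general point of the astroid of $\bar s$ gives the transposition.

In case (II), the astroids coincide, and we use (15). Choose a point $(a_*,b_*)$ of the astroid with one double zero $\theta_*$ and two simple zeros, such that $\sin\theta_*\ne0$ and the numbers $G_s'(\theta_*)$ are pairwise distinct. Only finitely many points are excluded. Fix $b=b_*$. Near $(\theta_*,a_*)$, the equation $\partial_\theta F_s=0$ is equivalent to

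$$a=r(\theta)+\varepsilon\,G_s'(\theta)/\sin\theta+O(\varepsilon^2),$$

where $r$ is independent of $s$, $r(\theta_*)=a_*$, $r'(\theta_*)=0$, and $r''(\theta_*)\ne0$. The right side has exactly one critical point near $\theta_*$. It is nondegenerate, and its critical value is

$$a_*+\varepsilon\,G_s'(\theta_*)/\sin\theta_*+O(\varepsilon^2).\tag{18}$$

On a fixed small disc about $a_*$, the other two zeros remain simple, so (18) is the only branch point for $s$ in that disc. For small $\varepsilon>0$, the values (18) are pairwise distinct. Join $(a_0,0)$ to the boundary of the disc by a fixed path avoiding the astroid, encircle only the value belonging to $\bar s$, and return. This loop gives the transposition. $\square$

It remains to connect these zeros to the branches of Lemma 5.

**Lemma 8.** *For all small $\varepsilon>0$, some loop based at $E^0$ exchanges $Y_{\bar s}$ and $Y_{\bar s'}$ and fixes every other $Y_s$, $s\in\mathcal B$.*

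*Proof.* Take $y=0$, $a_0\ge1$, and $\varepsilon a_0\le x\le\delta$. By (13) with $C=2$ and Cauchy's estimate, for $s\in\mathcal T$,

$$x^{-1}\partial_\theta g_s=-\sin\theta+O(\delta+1/a_0)$$

uniformly on $|\operatorname{Im}\theta|\le1$. Fix $\delta>0$ small and $a_0$ large. By Rouché's theorem, each of the discs $|\theta|<1$ and $|\theta-\pi|<1$ then contains exactly one zero, which is simple. Call these zeros *marked*. For $x=\delta$ and $\varepsilon=0$, the matrix (12) is $J_{\sigma^1}$ with $\sigma^1\in\Sigma$. By uniqueness, the marked zeros then give the critical points $J_s$ and $J_{s'}$.

In case (I), some $t\in\mathcal B$ are not of the form $s$ or $s'$ with $s\in\mathcal T$. For these, $t_j\sigma_j^*+t_k\sigma_k^*=\pm2$, so $J_t$ is nondegenerate at $A^*$ by (8). We take $\delta$ so small that these critical points are single-valued and nondegenerate for $|x|,|y|\le\delta$ and small $\varepsilon$.

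Fix a path in $\Sigma$ from $\sigma^0$ to $\sigma^1$, and move $E=J_\sigma/\varepsilon$ along it. For small $\varepsilon$, every $Y_s$ stays nondegenerate and within $O(\varepsilon)$ of $J_s$. At the end of the path, for $s\in\mathcal T$, the branches $Y_s$ and $Y_{s'}$ are therefore given by the marked zeros.

Now decrease $x$ from $\delta$ to $\varepsilon a_0$. Follow the loop of Lemma 7 that exchanges the two marked zeros for $\bar s$. This loop has $x,y=O(\varepsilon)$, so it also fixes the branches $Y_t$ of the second paragraph. Returning to $E^0$ along the same path completes the required loop. $\square$

We can now prove the main result.

**Theorem 9.** *Let $n=\min\{p,q\}\ge5$, and let $\mathcal H$ be a self-adjoint positive definite operator on $\mathbb R^{p\times q}$. If $\mathcal H$ is scalar, then $K(\mathcal H)\le n$. Otherwise,*

$$K(\mathcal H)\ge2^{n-1}.\tag{19}$$

*If $\mathcal H^{-1}$ is not a Kronecker sum, then also $K^\circ(\mathcal H)\ge2^{n-1}$.*

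*Proof.* The scalar case is Remark 2. Otherwise, apply Lemma 4, and choose $\varepsilon$ so small that Lemma 5 holds and Lemma 8 holds for all adjacent pairs. The transpositions along the edges of a connected graph generate the full symmetric group. Hence loops produce every permutation of the $2^{n-1}$ functions $Y_s$.

By (9), a $K$-algorithm for $\mathcal P_{\mathcal H}$ also computes $Y_{\mathbf 1}$ near $E^0$, and Lemma 3 gives (19). The inputs near $E^0$ have solutions of full rank. Together with the last statement of Lemma 4, this proves the bound on $K^\circ$. $\square$

**Corollary 10.** *Let $n\ge5$ and $\beta>0$, and let $R_1$ be symmetric positive semidefinite and not a multiple of $I_p$. Start PFPSM at the zero iterate. Every $K$-algorithm that computes $\widetilde X_1^0$ for all data matrices $D$ has $K\ge2^{n-1}$.*

*Proof.* With $\mathcal HX=(\beta I_p+R_1)X$, formula (2) gives $\widetilde X_1^0=\mathcal P_{\mathcal H}(\beta\mathcal H^{-1}D)$. The operator $\mathcal H$ is nonscalar and invertible, so Theorem 9 applies. $\square$

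*Remark 11.* The extra hypothesis in the last statement of Theorem 9 cannot be dropped. If $p=q$ and $\mathcal N$ is a Kronecker sum, then $Q$ is constant on $\mathcal V$. A solution of full rank is then $E-\mathcal NY$, where $Y$ is the polar factor of $E$. This is why case (II) uses solutions of rank $n-1$.

## 4. Sharpness and Examples

### 4.1. Rank-One Modifications

Consider

$$\mathcal HX=hX+c\langle U,X\rangle U,\qquad \|U\|=1,\quad h>0,\quad c>-h,\quad c\ne0.\tag{20}$$

The choice $U=e_{11}$ changes the weight of a single entry. The reduction to one scalar equation in the following proof is due to Becker and Fadili [8].

**Theorem 12.** *For $n\ge5$, every operator (20) satisfies*

$$2^{n-1}\le K^\circ(\mathcal H)\le4n^22^n,\qquad 2^{n-1}\le K(\mathcal H)\le4n^23^n.$$

*Proof.* The eigenvalues of a Kronecker sum are the sums of an eigenvalue of $N$ and an eigenvalue of $M$. If it is nonscalar, each has multiplicity at most $pq-n$. Since $\mathcal H^{-1}$ has an eigenvalue of multiplicity $pq-1$, it is not a Kronecker sum. Theorem 9 gives both lower bounds.

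For the upper bounds, assume $p\ge q=n$ and put $A(\kappa)=E+\kappa U$. By the optimality condition of (3), $\mathcal P_{\mathcal H}(E)=\mathcal D_{1/h}(A(\kappa^*))$, where $\kappa^*$ is a zero of

$$\psi(\kappa)=\kappa+\frac ch\big\langle U,\ \mathcal D_{1/h}(A(\kappa))-E\big\rangle.$$

The map $\mathcal D_{1/h}$ is monotone and nonexpansive, so all difference quotients of $\psi$ lie between $1$ and $1+c/h>0$. Thus $\psi$ is strictly increasing and $\kappa^*$ is unique.

Let $\pm\sigma_1(\kappa),\dots,\pm\sigma_n(\kappa)$ be the roots in $z$ of

$$\chi(z,\kappa)=\det\big(z^2I_n-A(\kappa)^TA(\kappa)\big).$$

By Rellich's theorem [20], the eigenvalues of a real symmetric matrix depending analytically on one real parameter can be chosen analytic. The eigenvalues of $A^TA$ are also nonnegative, so the $\sigma_i$ can be chosen real analytic near $\kappa^*$.

The map $\mathcal D_{1/h}$ is the gradient of $\frac12\sum_i(|\sigma_i|-1/h)_+^2$, regarded as a function of the matrix. Hence, on a small interval to the right of $\kappa^*$, the function $\psi$ equals

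$$\psi_s(\kappa)=\kappa-\frac ch\langle U,E\rangle+\frac ch\sum_{i:\,s_i\ne0}\Big(s_i\sigma_i-\frac1h\Big)s_i\sigma_i'$$

for some $s\in\{0,\pm1\}^n$. This $\psi_s$ vanishes at $\kappa^*$ and is not identically zero.

Let $\chi_0$ be the monic squarefree part of $\chi$ in $z$, and let $\Delta(\kappa)\not\equiv0$ be its discriminant. As $\kappa\to\infty$, every branch of a root is $O(|\kappa|)$ and its derivative is $O(1)$. Thus $\deg\Delta\le2n(2n-1)$. Each root $\sigma$ satisfies

$$\sigma'=-\partial_\kappa\chi_0(\sigma,\kappa)/\partial_z\chi_0(\sigma,\kappa),\tag{21}$$

and $\Delta/\partial_z\chi_0(\sigma,\kappa)$ is, up to sign, a product of differences of roots. So $\Delta\psi_s$ is integral over $\mathbb C[\kappa]$, and all its branches are $O(|\kappa|^{4n^2})$.

Consider $\Pi(T)=\prod_s(T-\Delta\psi_s)$. The Euclidean algorithm modulo $\chi_0$ rewrites the right side of (21) as a polynomial in $\sigma$ with coefficients rational in $\kappa$. Then $\Pi$ is a polynomial in $\sigma_1,\dots,\sigma_n$ that is invariant under signed permutations, so it can be expressed through the coefficients of $\chi$. The coefficients of $\Pi$ are therefore rational functions of $\kappa$ that can be computed by arithmetic and zero tests. By integrality, they are polynomials.

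The lowest nonzero coefficient of $\Pi$ is, up to sign, the product of those $\Delta\psi_s$ that are not identically zero. It has degree at most $4n^23^n$ and vanishes at $\kappa^*$. The algorithm finds its roots and tests each real root by evaluating $\psi$ with one SVD.

If the solution has full rank, then $|\sigma_i(\kappa^*)|>1/h$ for all $i$. It then suffices to take the product over $s\in\{\pm1\}^n$, which gives degree at most $4n^22^n$. $\square$

### 4.2. The Test Sizes of PFPSM

Table 1 evaluates Corollary 10 at the matrix sizes used in [5].

TABLE 1: Degree of the equations for solving subproblem (2) exactly.

| Test in [5] | Size | Sufficient for $R_1=\nu\beta I_p$ | Necessary for every other $R_1$ |
|---|---|---|---|
| Synthetic data | $100\times100$ | $100$ | $2^{99}>6\times10^{29}$ |
| Synthetic data | $200\times200$ | $200$ | $2^{199}>8\times10^{59}$ |
| Surveillance video | $25344\times50$ | $50$ | $2^{49}>5\times10^{14}$ |

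*Remark 13.* These bounds concern exact solutions. Problem (3) is strongly convex, and the proximal gradient method approximates its solution at a linear rate with one SVD per step. A nonscalar $R_1$ can therefore still be used in an inexact version of PFPSM. Such a version needs an error analysis that the exact convergence theorem of [5] does not supply.

## 5. Conclusion

For $\min\{p,q\}=n\ge5$, we have shown that the multiples of the Frobenius inner product are the only inner products in which the proximal map of the nuclear norm can be computed exactly from elementary functions and equations of degree below $2^{n-1}$. In this sense, the choice $R_1=\nu\beta I_p$ made in [5] already covers every proximal matrix for which the first subproblem of PFPSM has a closed form.

Two questions remain. First, the least value of $K(\mathcal H)$ over nonscalar $\mathcal H$ lies between $2^{n-1}$ and $4n^23^n$, and we have not determined its exact exponential rate. Second, our argument needs $\mathcal H$ to be invertible, so it does not cover the semidefinite weights produced by missing entries.
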